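# Recombination, Not Decomposition: Distribution-Free Certificates for Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal contrastive learning measures the dependence among $k$ views through lower bounds on their total correlation. We ask how large such a bound can be when it is computed from $n$ samples and must hold with high confidence under every law. For two views, McAllester and Stratos proved a ceiling of $2\ln n+O(1)$. For $k\ge3$ we give a certificate, REMIX, that scores all recombinations of the sampled views, and we prove matching limits. When every $k-1$ views are independent, REMIX with an ideal critic certifies $\mathbb E\min\{i,k\ln n\}-O(1)$ nats, where $i$ is the information density. This is optimal for every noisy parity source, whereas decompositions into mutual informations stop at $2\ln n+O(1)$. For a linear source with long symbols, rank $\rho$ and $c$ independent components, the limit is $(2k-\rho-c)\ln n+O(1)$. For three views with constant information densities, we find the optimal guarantee for all values of those densities. Finally, the densities do not determine the limit of an individual source: two sources with identical densities have limits $k\ln n$ and $2(k-1)\ln n$, up to constants.

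## 1 Introduction

Many learning systems are trained on aligned views of one object, such as an image, a sound and a caption. Some of the information in such data is invisible to every pair of views. The standard example is parity: two views are independent bit strings and the third is their sum. Objectives that capture this dependence maximize a lower bound on the *total correlation* (Watanabe, 1960; Saporta et al., 2024). The usual recipes either contrast an anchor view with candidates for the other views, or split the total correlation into mutual informations (Bai et al., 2023). Both leave evidence unused, since $n$ samples can be recombined into $n^k$ tuples. These tuples are strongly dependent, and one rare sample can affect a great many of them. We study how much they can prove without assumptions on the source.

We make three contributions. (i) We prove limits for every distribution-free certificate by imitating a source with laws of small total correlation (Theorem 1). (ii) We construct REMIX, which is valid for any critics and attains these limits, up to additive constants, for noisy parities, linear sources and three-view sources of every information profile (Theorems 2 and 3, Corollary 1). In particular, order $e^{t/k}$ samples are necessary and sufficient to certify $t$ nats of a long parity. Anchored contrast needs order $e^{t/(k-1)}$ or more, and decomposition needs order $e^{t/2}$ or more. (iii) We show that for $k\ge3$ no formula in the information densities gives the limit for all sources (Theorem 4).

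## 2 Related work

**Measuring mutual information.** InfoNCE with $n$ candidates is at most $\ln n$ (van den Oord et al., 2018; Poole et al., 2019). Song and Ermon (2020) pool negatives across a batch to raise this ceiling for a bound in expectation, and Ryu et al. (2025) study plug-in estimates. The closest work is McAllester and Stratos (2020, Theorem 1.1). For $n\ge50$, any bound on mutual information that holds with probability 0.99 under every law is at most $2\ln n+5$ with probability at least 0.96. We adopt their notion of validity.

**Total correlation.** Symile (Saporta et al., 2024) is an anchored contrastive bound. An anchor has at most $n^{k-1}$ in-batch candidates, so such a bound is at most $(k-1)\ln n$. Bai et al. (2023) decompose total correlation along binary trees. We also use trees, but vertices with more than two children are essential to our results. We know of no earlier matching bounds for dependence of higher order.

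**Dependent tuples and imitation.** Sums over recombined samples are U-statistics (Hoeffding, 1948) and appear as product-form Monte Carlo estimators (Kuntz et al., 2022). Our variance calculation is related to the multivariate covering lemma (El Gamal and Kim, 2011). There the lists being recombined are independent, whereas ours are aligned and have an unknown law. Resampling from order $n^2$ points is a known route to impossibility results (Barber, 2020; McAllester and Stratos, 2020). Our sharper imitations borrow a device from hashing: split the inputs into buckets and obtain randomness from linear independence (Dietzfelbinger and Rink, 2009).

## 3 Setting

A *source* is the law $P$ of $Z=(X_1,\dots,X_k)$ on a product of standard Borel spaces. Its total correlation is
$$\mathrm{TC}(P)=\mathrm{KL}(P\,\|\,P_1\otimes\dots\otimes P_k).$$
When $P$ has a density with respect to this product, let $r_S$ be the density of the marginal $P_S$ with respect to $\bigotimes_{j\in S}P_j$. The *information densities* are $i_S=\ln r_S$. We write $i=i_{[k]}$, so that $\mathrm{TC}(P)=\mathbb E\,i$. Statements that mention $i_S$ assume these densities exist.

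We observe i.i.d. samples $Z^1,\dots,Z^n$ with $n\ge k^2$. Fix $\delta\in(0,1/4]$ and put $L=\ln n$. Constants in $O(1)$ depend only on $k$, $\delta$ and, for linear sources, the field size.

**Definition 1 (certificate).** A *certificate* is a possibly randomized statistic $B$ such that $Q^{\otimes n}(B\le\mathrm{TC}(Q))\ge1-\delta$ for every source $Q$. The *certifiable total correlation* of $P$ is
$$C_n(P)=\sup\{b:\ P^{\otimes n}(B\ge b)\ge\tfrac12\text{ for some certificate }B\}.$$

The certificate may be designed for $P$, as with an ideal critic, but it must remain valid under all other laws. Thus $C_n$ isolates the statistical limit from the difficulty of training a critic.

We use three families of sources.

*Linear sources.* Let $\mathbb F$ be a finite field, and let $a_1,\dots,a_k$ be nonzero vectors spanning $\mathbb F^\rho$. For independent uniform $\xi_1,\dots,\xi_\rho\in\mathbb F^d$, set $X_j=\sum_l a_{jl}\xi_l$. The *components* are the blocks of the finest partition of $[k]$ whose spans form a direct sum. Their number is $c$.

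*Noisy parities.* Let $X_1,\dots,X_{k-1}$ be independent and uniform on $\mathbb F_2^d$, with $d\le\infty$. Set $X_k=X_1+\dots+X_{k-1}+N$, where the independent noise $N$ has density $w$ with respect to the uniform law. Every $k-1$ views are independent, and $i=\ln w(N)$. For $d=\infty$ the uniform law has no atoms, so these sources realize every possible law of $i$.

*Three-view models.* The *profile* of a three-view source is $(\tau,I_{12},I_{13},I_{23})$, its total correlation and pairwise mutual informations. Label the views so that $I_{12}\ge I_{13}\ge I_{23}$. The chain rule gives $\tau\ge I_{12}+I_{13}$. Up to rounding to whole bits, every finite profile is realized by
$$X_1=(W_0,W_2,W_3,Y+Y'),\qquad X_2=(W_0,W_2,Y),\qquad X_3=(W_0,W_3,Y').\tag{1}$$
The five strings are independent and uniform. The entropies of $W_0,W_2,W_3$ are $I_{23}$, $I_{12}-I_{23}$ and $I_{13}-I_{23}$. Each of $Y,Y'$ has entropy $\tau-I_{12}-I_{13}$.

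## 4 What no certificate can exceed

**Definition 2 (imitation).** A *$b$-imitation* of $P$ is a random source $Q$ with $\mathrm{TC}(Q)\le b$ almost surely and $\mathrm{TV}(\mathbb E\,Q^{\otimes n},P^{\otimes n})\le1/8$.

If one exists, every certificate satisfies $P^{\otimes n}(B>b)\le\delta+1/8<1/2$. Hence $C_n(P)\le b$.

**Theorem 1 (limits).** A source has a $b$-imitation, and so $C_n(P)\le b$, in each of these cases.

(a) Any source, with $b=(k-1)\ln(4n^2)$.

(b) A linear source, with $b=(2k-\rho-c)L+O(1)$.

(c) A noisy parity, with $b=\mathbb E\min\{i,kL\}+O(1)$.

(d) The model (1), with $b=\Psi+O(1)$, where
$$\Psi=\min\{\tau,\ 4L,\ 2L+\tau-I_{12},\ 2L+\max(L,I_{12})\}.$$

*Proof idea.* Part (a) is the birthday argument. For (b), each sample chooses one of order $n$ random linear maps and applies it to a linear source whose symbols take order $n$ values. Few samples share a map, so their outputs look independent. Part (c) imitates only the portion of the source where $i>kL$. Part (d) adds an index shared by just two views (Appendix A.2). □

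If every $k-1$ views are independent, a decomposition of total correlation along a binary tree has only one nonzero mutual information. Certifying the terms separately therefore yields at most $2L+O(1)$, by part (a) for two views. Part (c) leaves room for $kL$.

## 5 REMIX: a finite-sample recombination certificate

A *node* $\nu=\{G_1,\dots,G_\ell\}$ is a family of $\ell=|\nu|\ge2$ disjoint nonempty groups of views. Its information density is
$$i_\nu=i_{G_1\cup\dots\cup G_\ell}-\sum_{j}i_{G_j}.$$
A *hierarchy* $T$ is a rooted tree with leaves $1,\dots,k$ whose internal vertices have at least two children. Each internal vertex defines a node, formed by the leaf sets of its children. By telescoping and by counting edges,
$$\sum_{\nu\in T}i_\nu=i\quad\text{almost surely},\qquad\sum_{\nu\in T}|\nu|\le2(k-1).\tag{2}$$

Fix a set $\mathcal T$ of hierarchies, and let $\mathcal N$ be the set of their nodes. For each node choose a *critic* $f_\nu$, a measurable function of its views with values in $[0,|\nu|L]$. Critics may be trained on independent data. Put $\eta=\delta/(|\mathcal N|+1)$ and
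$$\gamma_\ell(u)=1+\ln(1+2M)+\frac{\ell LM}{n},\qquad\text{where }M=2u+\frac{(\ell+1)^\ell}{\eta}.$$

**Algorithm 1 (REMIX).**

1. For each node $\nu=\{G_1,\dots,G_\ell\}$ in $\mathcal N$, compute
$$U_\nu=n^{-\ell}\sum_{t\in[n]^\ell\text{ not constant}}\exp f_\nu\big(X_{G_1}^{t_1},\dots,X_{G_\ell}^{t_\ell}\big).$$
2. Let $F=\max_{T\in\mathcal T}\sum_{\nu\in T}f_\nu$.
3. Return
$$B=\frac1n\sum_{s=1}^nF(Z^s)-\sum_{\nu\in\mathcal N}\gamma_{|\nu|}(U_\nu)-(k-1)L\sqrt{\frac{2\ln(1/\eta)}{n}}.$$

**Theorem 2 (finite-sample validity).** For any hierarchies and critics, $B$ is a certificate.

*Proof sketch.* The sample cannot control the mean of $U_\nu$ well enough, because a rare unseen point may score highly in many tuples. In the analysis we therefore cap each summand using the unknown true density. After capping, the expected total weight of all completions of any partial tuple is at most one. The capped sum then has variance of the order of its mean. That mean controls $\mathbb E(f_\nu-i_\nu)_+$, and (2) finishes the argument (Appendix A.1). □

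The tuples with repeated indices are essential. Suppose $X_1=X_2$ is uniform on $100n^2$ symbols, $X_3$ is independent of them, and the critic is $3L\cdot\mathbf 1\{X_1=X_2\}$. Tuples with three distinct indices then typically all score zero, although the total correlation is only $2L+O(1)$. The tuples $(s,s,s')$ expose this critic.

## 6 Power and matching limits

A *coarsening* of $\nu$ is a node obtained by merging some of its groups. We count $\nu$ itself as a coarsening. Define
$$\phi_\nu=\min\Big\{|\nu|L,\ \min_{\pi\text{ coarsens }\nu}\big[i_\pi+(|\nu|-|\pi|)L\big]\Big\},\qquad\Phi_n(P)=\mathbb E\max_T\sum_{\nu\in T}(\phi_\nu)_+ .$$

**Theorem 3 (power).** For every source $P$, REMIX with all hierarchies and critics $f_\nu=(\phi_\nu)_+$ returns at least $\Phi_n(P)-O(1)$ with probability at least $1-\delta$.

**Corollary 1 (optimal guarantees).**

(a) If every $k-1$ views are independent, then
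$$C_n(P)\ge\mathbb E\min\{i,k\ln n\}-O(1).$$
Equality holds up to $O(1)$ for every noisy parity.

(b) A linear source with $d\ln|\mathbb F|\ge k\ln n$ has
$$C_n(P)=(2k-\rho-c)\ln n+O(1).$$

(c) A three-view source whose information densities are almost surely constant has $C_n(P)\ge\Psi-O(1)$. Equality holds up to $O(1)$ for the model (1).

Both results are proved in Appendix A.3. Part (a) is the best possible guarantee for each law of $i$, and part (c) is the best possible for each profile. Part (b) gives $2(k-1)\ln n$ for $k$ identical views and $k\ln n$ for parity.

For parity, the total correlation equals the mutual information between one view and the rest. The same number can thus be certified up to $k\ln n$ as a total correlation, but only up to $2\ln n$ as a mutual information. The two quantities differ on the laws that imitate parity.

## 7 Equal densities, unequal limits

Corollary 1 suggests that $C_n$ might always equal $\Phi_n$, or some other functional of the information densities. It does not.

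Let $q=2^d$ and $h:[q]^k\to\mathbb F_2^d$. Give view $j$ the form $X_j=(\alpha_j,z_j)\in[q]\times\mathbb F_2^d$, and let $P_h$ be uniform on
$$R_h=\{z_1+\dots+z_k=h(\alpha_1,\dots,\alpha_k)\}.$$
For every $h$, any $k-1$ views are independent and uniform. So $i=\ln q$, and $i_S=0$ for every proper subset $S$.

**Theorem 4 (densities do not determine the limit).** Let $q\ge n^{4k}$. For $h=0$ we have $C_n(P_0)=k\ln n+O(1)$. For some $h$ we have $C_n(P_h)=2(k-1)\ln n+O(1)$, which is the largest value that Theorem 1(a) allows.

*Proof idea.* A random $h$ agrees with every sum of one-variable functions on only a sparse part of every grid. An absence of collisions shows that each $\alpha_j$ is spread over about $n^2$ values or more. Any law that is concentrated on $R_h$ and spread in this way has total correlation at least $2(k-1)L-O(1)$ (Appendix A.4). □

## 8 Limitations

*Ideal critics.* Validity holds for all critics, but the power results use the true densities. We do not bound the cost of learning them.

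*Cost and constants.* A node with $\ell$ groups needs about $n^\ell$ critic evaluations. The additive constants grow with $k$ and $1/\delta$ and are not optimized. We report no experiments.

*Scope of optimality.* Theorem 3 applies to every source with densities, but we match it only in the cases of Corollary 1. We do not know whether $\Phi_n$ is the best guarantee for every joint law of the information densities.

## Appendix A: Proofs

Write $(n)_j=n(n-1)\cdots(n-j+1)$. We use three standard facts.

- Independent channels applied to the separate views cannot increase total correlation or total variation. They therefore map $b$-imitations to $b$-imitations.
- $\mathrm{TC}(Q)\le\mathrm{KL}(Q\,\|\,R)$ for every product law $R$.
- The Donsker–Varadhan inequality gives $\mathrm{TC}(Q)\ge\mathbb E_Q\ln g-\ln\mathbb E_{\otimes_jQ_j}\,g$ for bounded $g\ge1$.

### A.1 Theorem 2 (finite-sample validity)

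**Lemma 1.** Let $Q$ be a source with $\ell$ views and information density $i$, and let $n\ge\ell^2$. Let $f$ take values in $[0,\ell L]$. Write $Z^t=(X_1^{t_1},\dots,X_\ell^{t_\ell})$ and $U=n^{-\ell}\sum_te^{f(Z^t)}$, where the sum is over nonconstant $t\in[n]^\ell$. For any $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\mathbb E_Q(f-i)_+\le\gamma_\ell(U).$$

*Proof.* All integrals are with respect to products of the one-view marginals, and $r=e^i$.

*Capping.* Equality of indices in $t$ defines a partition $\pi$ of $[\ell]$. There are $(n)_{|\pi|}$ tuples with this partition, and for each of them $Z^t$ has density $\prod_{S\in\pi}r_S$. Define
$$m=\sum_{\pi:\,|\pi|\ge2}(n)_{|\pi|}\prod_{S\in\pi}r_S,\qquad\kappa=\min\{n^{-\ell}e^f,\ nr/m\},\qquad\tilde U=\sum_t\kappa(Z^t).$$
Then $\kappa\le1$ and $\tilde U\le U$. The finest partition gives $m\ge(n)_\ell\ge n^\ell/2$, since $n\ge\ell^2$. Hence
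$$\mu:=\mathbb E\tilde U=\int\kappa m\ \ge\ \int\min\{e^f/2,\ nr\}=\tfrac12\,\mathbb E_Q\min\{e^{f-i},2n\}.\tag{3}$$

*Variance.* Fix $t$ with index set $J$, and condition on $(Z^s)_{s\in J}$. Classify each tuple $t'$ that shares an index with $t$ by its *pattern*. The pattern keeps the entries of $t'$ that lie in $J$ and replaces the others by a blank. There are at most $(\ell+1)^\ell$ patterns. We claim that each contributes at most one to the conditional mean of $\sum_{t'}\kappa(Z^{t'})$.

A pattern without blanks is a single tuple, and $\kappa\le1$. Otherwise the filled positions form a nonempty proper subset $A$, whose values $x_A$ are fixed by the conditioning. The contribution is then at most $\int\kappa(x_A,y)\,m_A(y)\,dy$, where
$$m_A=\sum_{\sigma\text{ a partition of }[\ell]\setminus A}(n-1)_{|\sigma|}\prod_{S\in\sigma}r_S .$$
The partitions $\{A\}\cup\sigma$ all occur in $m$, and $(n)_{|\sigma|+1}=n(n-1)_{|\sigma|}$. Therefore $m\ge n\,r_A\,m_A$. If $r_A(x_A)>0$, the contribution is at most
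$$\int\frac{r(x_A,y)}{r_A(x_A)}\,dy=1.$$
If $r_A(x_A)=0$, then $\kappa(x_A,\cdot)=0$ almost everywhere. Exceptional values of $x_A$ can be ignored because the law of $x_A$ has a density. This proves the claim.

Tuples with disjoint index sets are independent. With $v=(\ell+1)^\ell$, it follows that
$$\operatorname{Var}\tilde U\le v\sum_t\mathbb E\,\kappa(Z^t)=v\mu.$$
By Chebyshev's inequality, with probability at least $1-\eta$,
$$U\ge\tilde U\ge\mu-\sqrt{v\mu/\eta}\ge\frac\mu2-\frac v{2\eta}.$$
On this event $\mu\le2U+v/\eta$.

*From the mean to the excess.* Let $\Delta=f-i$. By (3) and Jensen's inequality,
$$\mathbb E_Q\min\{\Delta_+,\ln2n\}\le\ln(1+2\mu).$$
For $s\ge\ln2n$, (3) and Markov's inequality give $Q(\Delta>s)\le\mu/n$. For all $s$ we also have $Q(\Delta>s)\le Q(r<e^{\ell L-s})\le e^{\ell L-s}$. Integrating the first bound up to $\ell L$ and the second beyond it gives
$$\mathbb E_Q(\Delta-\ln2n)_+\le\ell L\mu/n+1.$$
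Add the last two displays and insert the bound on $\mu$. □

*Proof of Theorem 2.* If $\mathrm{TC}(Q)=\infty$ there is nothing to prove. Otherwise the densities exist, and (2) gives
$$F-i\le\sum_{\nu\in\mathcal N}(f_\nu-i_\nu)_+ .$$
Apply Lemma 1 to each node, with its groups as the views. With probability at least $1-|\mathcal N|\eta$,
$$\mathrm{TC}(Q)\ge\mathbb E_QF-\sum_\nu\gamma_{|\nu|}(U_\nu).$$
By (2), $F$ takes values in $[0,2(k-1)L]$. Hoeffding's inequality bounds the excess of its sample mean over $\mathbb E_QF$ by the last term of $B$, except with probability $\eta$. The total failure probability is at most $\delta$. □

### A.2 Theorem 1 (limits)

**Part (a).** Draw a list of $4n^2$ independent points from $P$, and let $Q$ select a uniform position in the list. Every view is a function of that position, so $\mathrm{TC}(Q)\le(k-1)\ln(4n^2)$. Among $n$ draws, some position repeats with probability at most $1/8$. Given no repeat, the sample has law $P^{\otimes n}$.

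**Part (b).** First suppose $c=1$, and let $p=|\mathbb F|$. Put $K=p^\rho n$, and let $s$ be the least integer with $p^s\ge8kn$. For each $u\in[K]$, independently draw a uniform linear map $\Lambda_u:\mathbb F^s\to\mathbb F^d$ and uniform offsets $o_{u1},\dots,o_{u\rho}\in\mathbb F^d$.

Given these tables, $Q$ draws $u\in[K]$ and $v_1,\dots,v_\rho\in\mathbb F^s$ uniformly. It forms the views from
$$\xi_l=o_{ul}+\Lambda_u v_l .$$
View $j$ is a function of $(u,\sum_la_{jl}v_l)$. Hence
$$\mathrm{TC}(Q)\le(k-1)\ln K+(k-\rho)s\ln p=(2k-\rho-1)L+O(1).$$

Now take $n$ draws. Suppose that $t\ge2$ of them use table $u$. For each $l$, subtract the vector $v_l$ of the first such draw from the vectors $v_l$ of the others. This gives $\rho(t-1)$ independent uniform vectors in $\mathbb F^s$. Call $u$ *bad* if they are linearly dependent. A union bound over linear combinations shows that this has probability at most $p^{\rho(t-1)-s}$. Thus
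$$\mathbb P(\text{some table is bad})\le K\sum_{t\ge2}\frac{(n/K)^t}{t!}\,p^{\rho(t-1)-s}=np^{-s}(e-2)\le\frac1{8k}.$$

Condition on all the $u$'s and $v$'s, and suppose no table is bad. In each table, the offsets make the first draw's $\xi$'s uniform and independent of $\Lambda_u$. The map $\Lambda_u$ sends the differences to independent uniform vectors. So all $\rho n$ vectors $\xi$ are independent and uniform, and the sample has law $P^{\otimes n}$. The total variation is therefore at most $1/(8k)$.

For general $c$, treat the components independently, keeping the same $s$. Their ranks and total correlations add, and the total variation is at most $c/(8k)\le1/8$. The construction also works for $d=\infty$.

**Part (c).** Write $P=\beta P_{\rm lo}+(1-\beta)P_{\rm hi}$, by conditioning on $i\le kL$ and on $i>kL$. Omit a part if it has weight zero. The conditioning involves only $N$, so $P_{\rm hi}$ is again a noisy parity.

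Noiseless parity is a linear source with $\rho=k-1$ and $c=1$. Adding noise to its last view is a channel on that view. By (b), $P_{\rm hi}$ therefore has a $(kL+O(1))$-imitation $Q$.

Let $Q'=\beta P_{\rm lo}+(1-\beta)Q$. Replacing each sample independently by a draw from $P_{\rm lo}$, with probability $\beta$, cannot increase total variation. So $\mathrm{TV}(\mathbb E\,Q'^{\otimes n},P^{\otimes n})\le1/8$. Compare $Q'$ with the product of the laws $(P_j+Q_j)/2$. Convexity of KL gives
$$\mathrm{TC}(Q')\le\beta\,\mathrm{KL}\Big(P_{\rm lo}\,\Big\|\,\bigotimes_jP_j\Big)+(1-\beta)\mathrm{TC}(Q)+k\ln2 .$$
The first term equals $\mathbb E[i\,\mathbf 1\{i\le kL\}]+\beta\ln(1/\beta)$. Hence $\mathrm{TC}(Q')\le\mathbb E\min\{i,kL\}+O(1)$.

**Part (d).** Taking $Q=P$ gives the term $\tau$, and (a) gives the term $4L$. For the third term, resample only $(W_0,W_2)$ from a list of $4n^2$ independent copies. Then
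$$\mathrm{TC}(Q)\le I(X_1;X_2)+H(X_3)\le\ln(4n^2)+\tau-I_{12}.$$

For the last term we may assume $I_{12}\le2L$. Let $W_0$ take $\theta$ values. Let $m$ be the least power of two such that $V:=\theta m\ge\max\{e^{I_{12}},4n\}$. Then $\ln V=\max(L,I_{12})+O(1)$ and $V=O(n^2)$. We may lengthen $W_2$ and $W_3$ to take $m$ values each, since each view can discard the extra bits. Set
$$K=\Big\lceil\frac{16n^2}{\theta V}\Big\rceil,\qquad\varepsilon=\max\Big\{\frac nV,\frac n{\sqrt{\theta VK}}\Big\}\le\frac14,$$
and let $s\ge0$ be the least integer with $2^s\ge384\,\theta\varepsilon^2$.

*The imitation.* Consider the space $\mathbb F_2^m\oplus\mathbb F_2^m\oplus\mathbb F_2^K\oplus\mathbb F_2^s$, with bases $e,e',e''$ for the first three summands. For each value $u$ of $W_0$, independently draw a uniform linear map $\Lambda_u$ from this space to the range of $Y$. The source $Q$ draws $W_0,W_2,W_3$, an index $J\in[K]$ and vectors $v,v'\in\mathbb F_2^s$, all independently and uniformly. It uses (1) with
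$$Y=\Lambda_{W_0}(e_{W_2}+e''_J+v),\qquad Y'=\Lambda_{W_0}(e'_{W_3}+e''_J+v').$$
The three views are functions of $(W_0,W_2,W_3,v+v')$, $(W_0,W_2,J,v)$ and $(W_0,W_3,J,v')$. Hence
$$\mathrm{TC}(Q)\le2\ln V+\ln(K2^s).$$
Since $K\theta\le\theta+16n^2/V\le2V$, we have $K\theta\varepsilon^2\le2n^2/V$. Also $K=O(n^2/V)$. Thus $K2^s=O(n^2/V)$, and $\mathrm{TC}(Q)\le2L+\ln V+O(1)$.

*Total variation.* Suppose that, for every $u$, the arguments passed to $\Lambda_u$ in $n$ draws are linearly independent. Given the $W$'s, $J$'s and $v$'s, all the $Y$'s and $Y'$'s are then independent and uniform. On the complementary event, replacing them with fresh uniform strings makes the sample's law exactly $P^{\otimes n}$. It therefore suffices to bound the probability of a linear dependence by $1/8$.

Fix $u$. Let $D$ be the number of subfamilies of its arguments whose sum vanishes in the first three summands, counting the empty subfamily. Assign independent uniform signs $\chi$ to the basis vectors $e,e',e''$. Expanding the product shows that
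$$D=\mathbb E_\chi\prod_{\text{draws with }W_0=u}\big(1+\chi(e_{W_2})\chi(e''_J)\big)\big(1+\chi(e'_{W_3})\chi(e''_J)\big).$$
Let $\chi_1,\chi_2,\chi_3$ be the averages of the signs over the three bases, and put $\omega=\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3$. Then $\omega\ge-1$ and $\mathbb E\omega=0$. Averaging over the draws gives
$$\mathbb ED=\mathbb E(1+\omega/\theta)^n\le\mathbb E\,e^{n\omega/\theta}.$$

Put $\Sigma=m\chi_1^2+m\chi_2^2+K\chi_3^2$. The definition of $\varepsilon$ gives $|n\omega/\theta|\le\varepsilon\Sigma$. The even moments of a normalized sum of signs are at most the Gaussian ones, so $\mathbb Ee^{\Sigma/4}\le2^{3/2}<3$. Therefore
$$\mathbb ED-1\le\sum_{j\ge2}\frac{\mathbb E(\varepsilon\Sigma)^j}{j!}\le(4\varepsilon)^2\,\mathbb Ee^{\Sigma/4}\le48\varepsilon^2 .$$
Each nonempty subfamily vanishes in the fourth summand with probability $2^{-s}$, independently of the first three summands. Summing over $u$, a dependence has probability at most $48\,\theta\varepsilon^22^{-s}\le1/8$. □

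### A.3 Theorem 3 and Corollary 1 (power)

*Proof of Theorem 3.* Define each $e^{i_\pi}$ everywhere as a ratio of densities, taking it to be zero where the denominator vanishes. Its mean under $\bigotimes_{G\in\pi}P_G$ is then at most one.

Fix a node $\nu$ with $\ell$ groups. Equal indices in a nonconstant tuple define a coarsening $\pi$, and the recombined point has law $\bigotimes_{G\in\pi}P_G$. We have $e^{f_\nu}\le1+n^{\ell-|\pi|}e^{i_\pi}$, and at most $n^{|\pi|}$ tuples correspond to $\pi$. There are at most $\ell^\ell$ coarsenings, so $\mathbb EU_\nu\le1+\ell^\ell$.

By Markov's inequality, $U_\nu\le(1+\ell^\ell)/\eta$ except with probability $\eta$. In that case $\gamma_\ell(U_\nu)=O(1)$. By Hoeffding's inequality, the sample mean of $F$ is at least $\Phi_n(P)-O(L/\sqrt n)$ except with probability $\eta$. A union bound completes the proof, since $L/\sqrt n$ is bounded. □

*Proof of Corollary 1.* The upper bounds come from Theorem 1, so it remains to bound $\Phi_n$ from below. Call a node *minimal* if each proper subfamily of its groups is mutually independent. For such a node, $i_\pi=i_\nu$ for all coarsenings $\pi$. Hence $\phi_\nu=\min\{|\nu|L,i_\nu\}$.

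(a) The node consisting of all $k$ singletons is minimal, and it forms a hierarchy by itself.

(b) We use an ear decomposition, as for connected matroids (Coullard and Hellerstein, 1996). In a component $E$, start from a singleton $G$. While $G\ne E$, the spans of $G$ and $E\setminus G$ intersect nontrivially. Choose an inclusion-minimal $D\subseteq E\setminus G$ whose span meets that of $G$ nontrivially.

By minimality, $D$ is linearly independent, and deleting any of its elements makes the intersection zero. So the intersection has dimension one. The node $\nu$ formed by $G$ and the singletons of $D$ is therefore minimal, with $i_\nu=d\ln|\mathbb F|\ge kL$. It contributes $\phi_\nu=(|D|+1)L$.

Replace $G$ by $G\cup D$. The rank grows by $|D|-1$, so the quantity $2|G|-\operatorname{rank}G-1$ grows by $|D|+1$. This quantity starts at zero, so the component contributes $(2|E|-\operatorname{rank}E-1)L$. If there are several components, join them at a root. Summing gives $\Phi_n\ge(2k-\rho-c)L$.

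(c) Write $x=I_{12}$. The hierarchy that first merges views 1 and 2 gives
$$\min\{x,2L\}+\min\{\tau-x,2L\}=\min\{\tau,\ 4L,\ 2L+\tau-x,\ 2L+x\}.$$
If $x\ge L$, this is $\Psi$. If $x<L$ and $\tau-x\le2L$, it is $\tau\ge\Psi$. In the remaining case, the node of three singletons gives
$$\min\{3L,\ \tau,\ \tau-x+L\}=\min\{3L,\tau\}\ge\Psi.\qquad\square$$

### A.4 Theorem 4 (densities do not determine the limit)

The source $P_0$ is obtained from parity by appending an independent symbol to each view. Theorem 1(c) and Corollary 1(a) therefore give $C_n(P_0)=kL+O(1)$. By Theorem 1(a), it remains to find $h$ with $C_n(P_h)\ge2(k-1)L-O(1)$.

*Choice of $h$.* We claim that some $h$ satisfies
$$\#\Big\{\alpha\in\prod_jA_j:\ \sum_j\zeta_j(\alpha_j)=h(\alpha)\Big\}\le\frac{3\prod_j|A_j|}{\sqrt q}+8\sum_j|A_j|\tag{4}$$
for all sets $A_j\subseteq[q]$ and all maps $\zeta_j:A_j\to\mathbb F_2^d$.

Draw $h$ uniformly. Fix nonempty sets of total size $\sigma$, together with maps on them. The left side of (4) is binomial with mean $\mu=\prod_j|A_j|/q$. If $t$ denotes the right side, the Chernoff bound gives a failure probability of at most
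$$(e\mu/t)^t\le q^{-t/2}\le q^{-4\sigma}.$$
There are at most $(kq^2)^\sigma$ choices of sets and maps with total size $\sigma$. Since $\sum_{\sigma\ge1}(k/q^2)^\sigma<1$, the claim follows. Fix such an $h$.

*The test.* Say that a sample *passes* if all its points lie in $R_h$ and, for each $j$, its $n$ values of $\alpha_j$ are distinct. Under $P_h$ this has probability at least $1-kn^2/q>1/2$.

Suppose a source $Q$ passes with probability greater than $\delta$. Then $Q(R_h)^n>\delta$, so
$$Q(R_h)\ge1-\ln(1/\delta)/n.\tag{5}$$
Let $p_j$ be the law of $\alpha_j$ under $Q$, and put $y_j=\ln(1/p_j(\alpha_j))$. The two-view source $(\alpha_j,\alpha_j)$ has information density $y_j$. Apply Lemma 1 to it, with $\eta=\delta$ and the critic equal to $2L$ on the diagonal and zero elsewhere. Passing implies $U\le1$. The event of passing must intersect the event in Lemma 1, because their probabilities sum to more than one. Hence
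$$\mathbb E_Q(2L-y_j)_+\le\gamma_2(1)=O(1).\tag{6}$$

*Passing forces large total correlation.* Put $s_j=\lceil y_j\rceil$ and
$$g=n^{2(k-1)}\,\mathbf 1_{R_h}\exp\Big(-2\sum_j(2L-s_j)_+\Big).$$
Let $A_j(s)$ be the set of symbols with $s_j=s$. Each such symbol has probability in $[e^{-s},e^{1-s})$, so $\sum_s|A_j(s)|e^{-s}\le1$. Also
$$\sum_se^{-s-2(2L-s)_+}=n^{-2}\sum_se^{-|s-2L|}\le4n^{-2}.$$

Under $\bigotimes_jQ_j$ we may write $z_j=\zeta_j(\alpha_j)$ for random maps $\zeta_j$ that are independent of $\alpha$. To do so, draw each $\zeta_j(a)$ independently from the conditional law of $z_j$ given $\alpha_j=a$. Condition on these maps and apply (4) to every grid $\prod_jA_j(s_j)$. Summing over the grids with the two bounds above gives
$$\mathbb E_{\otimes_jQ_j}\,g\le e^kn^{2(k-1)}\Big[\frac3{\sqrt q}+8k\,(4n^{-2})^{k-1}\Big]=O(1).$$
On the other hand,
$$\ln(1+g)\ge2(k-1)L\,\mathbf 1_{R_h}-2\sum_j(2L-y_j)_+ .$$
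Apply the Donsker–Varadhan inequality to $1+g$, and use (5) and (6). This gives $\mathrm{TC}(Q)\ge b$, where $b=2(k-1)L-O(1)$ does not depend on $Q$.

Finally, output $b$ when the sample passes and $0$ otherwise. Every source with total correlation below $b$ passes with probability at most $\delta$, so this is a certificate. Under $P_h$ it returns $b$ with probability above $1/2$. Hence $C_n(P_h)\ge b$. □
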